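# INPUT SPARSITY TIME SKETCHING OF GAUSSIAN KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

## Our Contributions

- Up to logarithmic factors, the feature space of the Gaussian kernel can be sketched as quickly, and into as few dimensions, as $\mathbb R^d$ itself. Nothing is assumed about the data.

- **Concrete:** We give a data-oblivious feature map with $\tilde O(s/\epsilon^2)$ coordinates, evaluated at a point $x$ in $\tilde O(\mathrm{nnz}(x)/\epsilon+s/\epsilon^2)$ time. It spectrally approximates any regularized Gaussian kernel matrix of statistical dimension $s$. The dimension is optimal up to logarithms, and for fixed $\epsilon$ so is the time. As a consequence, kernel PCA takes $\tilde O(\mathrm{nnz}(X)+n\cdot\mathrm{poly}(k/\epsilon))$ time on every dataset. Previous bounds of this form lose a polynomial in the radius of the data.

- **High Level:** Random Fourier features are inefficient because rare frequencies can be very important. This problem disappears if we sample only a small share of the variance of the frequency at a time.

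## 1. KERNEL LOW-RANK APPROXIMATION

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let
$$K_{ab}=e^{-\|x_a-x_b\|^2/2}.$$
Other bandwidths amount to rescaling $X$. Write $K=\Phi\Phi^T$ with $\Phi\in\mathbb R^{n\times n}$, the *kernelized dataset*. Let $K_k$ and $\Phi_k$ denote best rank-$k$ approximations.

A matrix $\Psi$ gives an *$(\epsilon,\lambda)$-spectral approximation* if
$$-\epsilon(K+\lambda I)\preceq \Psi\Psi^T-K\preceq\epsilon(K+\lambda I).\tag{1}$$
This is the usual guarantee behind fast kernel ridge regression [AKM+17]. The target number of columns is about the statistical dimension $s_\lambda=\mathrm{tr}\,K(K+\lambda I)^{-1}$.

For the linear kernel, sparse oblivious embeddings give a rank-$k$ approximation of the dataset in $O(\mathrm{nnz}(X))+n\cdot\mathrm{poly}(k/\epsilon)$ time [CW13].

For arbitrary positive semidefinite (PSD) matrices, Musco and Woodruff [MW17a] need only $n\cdot\mathrm{poly}(k/\epsilon)$ entries, up to logarithms. This was later improved to $\tilde O(nk/\epsilon)$ [BCW20]. However, a single column of $K$ already costs $\mathrm{nnz}(X)$ operations. Musco and Woodruff ask whether kernel structure permits something better, for $K$ or for $\Phi$.

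In [MW17b] they show that computing explicit relative-error factors of $K$ is as hard as multiplying $X$ by an arbitrary $d\times k$ matrix. For $\Phi$ they obtain input sparsity time plus a term superquadratic in $n$. The closest result to ours is the following.

**Theorem (Ahle et al. [AKK+20]).** *If all $\|x_a\|\le r$, an oblivious sketch achieves (1) with $\mathrm{poly}(r)\cdot\tilde O(s_\lambda/\epsilon^2)$ columns, in $\mathrm{poly}(r,1/\epsilon)\cdot\tilde O(\mathrm{nnz}(X)+ns_\lambda)$ time.*

- The radius enters through a series expansion of the kernel. It remains in the later algorithms [WZ20, SWYZ21, WZ22, HZA22] and in the kernel distance sketch [PT20].
- Random Fourier features [RR07] ignore the radius, but can require about $n/\lambda$ columns [AKM+17]. Reweighted versions lose a factor exponential in $d$ [AKM+17, EMM20].
- Fourier features can be evaluated in nearly linear time [LSS13, MSW26], with additive guarantees on individual entries of $K$.
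- Recursive Nyström sampling [MM17] ignores the radius and uses $\tilde O(s_\lambda)$ columns for fixed $\epsilon$. It depends on the data and takes $\tilde O(s_\lambda\mathrm{nnz}(X)+ns_\lambda^2)$ time.

## 2. MAIN RESULTS

We count real arithmetic operations, elementary functions and random draws at unit cost. Random choices attached to a coordinate are made when that coordinate is first used. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

**Theorem 1 (Main Result).** *Let $s\ge1$, $\kappa\ge2$ and $\epsilon,\delta\in(0,1/2)$. Let $\tilde O$ hide powers of $\log(\kappa ds/\epsilon\delta)$. There is a random map $\psi:\mathbb R^d\to\mathbb R^m$, with $m=\tilde O(s/\epsilon^2)$ and evaluation time*
$$\tilde O(\mathrm{nnz}(x)/\epsilon+s/\epsilon^2),$$
*that has the following property. Fix any $n\le\kappa$ points and any real matrix $\Gamma$ with $n$ rows such that*
$$\|\Gamma^TK\Gamma\|\le1,\qquad \mathrm{tr}(\Gamma^TK\Gamma)\le s,\qquad\|\Gamma\|^2\le\kappa .$$
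*If $\Psi$ has rows $\psi(x_a)$, then with probability at least $1-\delta$,*
$$\|\Gamma^T(\Psi\Psi^T-K)\Gamma\|\le\epsilon,\qquad |\mathrm{tr}\,\Gamma^T(\Psi\Psi^T-K)\Gamma|\le\epsilon s .$$
*A second map has the same dimension and guarantee, with evaluation time $\tilde O(\mathrm{nnz}(x)+s^2/(\epsilon^2\delta))$.*

This is the stable-rank embedding property of [CNW16]. Up to logarithms, its cost is that of the sparse embeddings of [NN13, Coh16] for the *linear* kernel.

- Taking $\Gamma=(K+\lambda I)^{-1/2}$ and $s\ge s_\lambda$ gives (1) in $\tilde O(\mathrm{nnz}(X)/\epsilon+ns/\epsilon^2)$ time, in one pass.
- Taking $\Gamma=v/(v^TKv+\eta\|v\|^2)^{1/2}$ gives a Johnson–Lindenstrauss lemma for kernel distances between weighted point sets, with polylogarithmic dependence on $1/\eta$.
- For widely separated points, $K$ tends to $I$ and $\Psi^T$ is an oblivious subspace embedding of $\mathbb R^n$. So $m=\Omega(\min(n,s/\epsilon^2))$ is necessary [NN14].

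In the next two theorems $\eta\in(0,1)$ is arbitrary, and $\tilde O$ hides powers of $\log(nd/\epsilon\eta)$. Both succeed with probability $99/100$.

**Theorem 2 (The Kernelized Dataset).** *In $\tilde O(\mathrm{nnz}(X)/\epsilon+nk/\epsilon^2)$ time, or alternatively in $\tilde O(\mathrm{nnz}(X)+nk^2/\epsilon^2)$ time, we can compute $\Psi$ with $\tilde O(k/\epsilon^2)$ columns such that every orthogonal projection $P$ of rank at most $k$ satisfies*
$$\big|\,\|\Psi-P\Psi\|_F^2-\|\Phi-P\Phi\|_F^2\,\big|\le\epsilon\big(\|\Phi-P\Phi\|_F^2+\eta\big).$$
*Hence in $\tilde O(\mathrm{nnz}(X)+n\cdot\mathrm{poly}(k/\epsilon))$ time we can find an orthonormal $Z\in\mathbb R^{n\times k}$ with*
$$\|\Phi-ZZ^T\Phi\|_F^2\le(1+\epsilon)\|\Phi-\Phi_k\|_F^2+\eta.$$

The first guarantee also reduces kernel $k$-means to Euclidean $k$-means [CEM+15].

**Theorem 3 (The Kernel Matrix).** *In $\tilde O(\mathrm{nnz}(X)/\epsilon+n\cdot\mathrm{poly}(k/\epsilon))$ time we can find $W\in\mathbb R^{n\times k}$ with*
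$$\|K-KW(W^TKW)^+W^TK\|_F\le(1+\epsilon)\|K-K_k\|_F+\eta .$$

Theorem 3 returns a $k$-dimensional subspace of feature space. It does not multiply out $KW$, so it is consistent with the hardness result of [MW17b].

Section 7 extends all three theorems to Matérn, exponential and rational quadratic kernels. The logarithmic factors are large, and we have not optimized them.

## 3. EVERY GAUSSIAN KERNEL IS A PRODUCT OF WIDER ONES

### Parameters and tools

We write $c,C$ for absolute constants and $\circ$ for the entrywise product. Set
$$L=\lceil C_0\ln(\kappa ds/\epsilon\delta)\rceil,\qquad p=L^2,\qquad\rho=L^{-5},\qquad B=3L^{11},$$
$$\epsilon'=\frac{\epsilon}{2B+L+2},\qquad\delta'=\frac{\delta}{2B+L+2}.$$
The constant $C_0$ is large enough that each fixed polynomial in $\kappa,d,s,1/\epsilon,1/\delta,L$ appearing below is at most $e^{L/10}$.

For a random matrix let $|||X|||=(\mathbb E\|X\|^p)^{1/p}$. With $g$ a standard Gaussian vector, let $T_\theta f(w)=\mathbb E_g f(\theta w+\sqrt{1-\theta^2}\,g)$. We use three standard results.

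- **Hypercontractivity** [O'D14]. Under Gaussian measure, $\|T_\theta f\|_2\le\|f\|_{1+\theta^2}$. A Hilbert-space-valued polynomial $f$ of degree two in random signs satisfies $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$.

- **Matrix Bernstein** [Tro12]. Suppose $0\preceq X\preceq\Delta I$ is $D\times D$ and $\|\mathbb EX\|\le2$. The average of $m$ independent copies is within $t\le1$ of $\mathbb EX$, except with probability $2De^{-cmt^2/\Delta}$.

- **Matrix Rosenthal** [MJC+14, Section 7, applied to Hermitian dilations]. For independent centered matrices with both dimensions at most $e^p$,
$$\Big|\Big|\Big|\sum_tX_t\Big|\Big|\Big|\le Cp\Big(\Big\|\sum_t\mathbb EX_tX_t^*\Big\|^{1/2}+\Big\|\sum_t\mathbb EX_t^*X_t\Big\|^{1/2}+\Big(\sum_t|||X_t|||^p\Big)^{1/p}\Big).\tag{2}$$

Replacing $\Gamma$ by $(\Gamma\Gamma^T)^{1/2}$, we may assume it is $n\times n$. To track both conclusions of Theorem 1 together, define the block diagonal matrix
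$$\Lambda(Q)=\Gamma^TQ\Gamma\ \oplus\ \tfrac1s\,\mathrm{tr}(\Gamma^TQ\Gamma)$$
for Hermitian $Q$. Our goal is $\|\Lambda(\Psi\Psi^T-K)\|\le\epsilon$.

The map $\Lambda$ preserves positive semidefiniteness, and $\|\Lambda(K)\|\le1$. Also
$$\|\Lambda(Q)\|\le\kappa\sum_{a,b}|Q_{ab}|,\qquad\text{and for }Q\succeq0,\quad \mathrm{tr}\,\Lambda(Q)\le\min\{2s\|\Lambda(Q)\|,\ 2\kappa\,\mathrm{tr}\,Q\}.\tag{3}$$

Call a random Hermitian matrix $Q$ *negligible* if every entry has expected modulus at most $e^{-L/4}$. By (3) and Markov's inequality, $\|\Lambda(Q)\|\le\epsilon'/2$ then holds except with probability $\delta'/3$.

### Sampling one factor

Let $K[\sigma]_{ab}=e^{-\sigma^2\|x_a-x_b\|^2/2}$.

**Simple Fact:** $K[\sigma]=K[\rho\sigma]\circ K[\sigma\sqrt{1-\rho^2}]$.

We will replace the first factor by Fourier features and keep the second one exact.

A *state* is a pair $(P,\sigma)$, where $P$ is a Hermitian PSD matrix with unit diagonal and $\|\Lambda(P\circ K[\sigma])\|\le2$. The matrix $P$ will hold the factors already sampled. For a state, put
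$$Y(w)=\Lambda\big(P\circ[e^{\mathrm i\sigma\langle w,x_a-x_b\rangle}]_{a,b}\big)\succeq0 .$$
Its Gaussian mean is $\mathbb EY=\Lambda(P\circ K[\sigma])$, and
$$T_\rho Y(w)=\Lambda\big(P\circ[e^{\mathrm i\rho\sigma\langle w,x_a-x_b\rangle}]_{a,b}\circ K[\sigma\sqrt{1-\rho^2}]\big).\tag{4}$$
Ordinary Fourier features sample $Y$. We sample the much flatter function $T_\rho Y$.

Let $h_q$ be the orthonormal Hermite polynomials and $h_\alpha(w)=\prod_th_{\alpha_t}(w_t)$. Expand $Y=\sum_\alpha\hat Y_\alpha h_\alpha$. The coefficients are Hermitian, and $T_\theta$ multiplies $\hat Y_\alpha$ by $\theta^{|\alpha|}$. The next lemma is a matrix form of the level-$k$ inequalities [O'D14].

**Lemma 1 (Smoothing).** *For every state, the matrices $A_\alpha=L^{-|\alpha|/2}\hat Y_\alpha/(4e)$ satisfy*
$$\|A_\alpha\|\le1,\qquad\sum_\alpha A_\alpha^2\preceq sI,\qquad\sum_\alpha\|A_\alpha\|_F^2\le s^2.\tag{5}$$

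*Proof.* Let $\theta=L^{-1/2}$. Suppose a scalar function satisfies $0\le f\le\kappa^3$ and $\mathbb Ef\le\mu$, where $\mu\ge1$. Then $\mathbb Ef^{1+1/L}\le\kappa^{3/L}\mu\le e\mu$. Hypercontractivity gives $\|T_\theta f\|_2\le e\mu$.

By (3), $\mathrm{tr}\,Y\le2\kappa n\le\kappa^3$ and $\mathbb E\,\mathrm{tr}\,Y\le4s$. For a unit vector $u$ we have $\mathbb E\,u^*Yu\le2$. So the PSD matrix $G=T_\theta Y$ satisfies
$$\|\mathrm{tr}\,G\|_2\le4es,\qquad\|u^*Gu\|_2\le2e .$$
The second bound gives $|u^*\hat G_\alpha u|\le2e$.

By Parseval's identity, $\sum_\alpha\hat G_\alpha^2=\mathbb EG^2$. Since $G^2\preceq(\mathrm{tr}\,G)G$, Cauchy–Schwarz gives $u^*(\mathbb EG^2)u\le8e^2s$. Also $\mathrm{tr}\,\mathbb EG^2\le(4es)^2$. As $A_\alpha=\hat G_\alpha/(4e)$, the three claims follow. ∎

The positions of the points play no role in this proof. That is why the radius does not appear.

## 4. BOOSTING ONE FACTOR TO AN EMBEDDING

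Call a random matrix $\Omega\in\mathbb R^{N\times d}$, with rows $w_l$, a *sampler* if for every dataset, every $\Gamma$ as in Theorem 1 and every state,
$$\Pr\Big[\Big\|\frac1N\sum_lT_\rho Y(w_l)-\mathbb EY\Big\|>\epsilon'\Big]\le\delta' .$$

**Lemma 2 (Boosting).** *Suppose there is a sampler with $N\le e^{L/10}$ rows for which $\Omega x$ can be computed in time $t(x)$. Then the guarantee of Theorem 1 holds for a map with $m=\tilde O(s/\epsilon^2)$ and evaluation time $\tilde O(t(x)+\mathrm{nnz}(x)+N+m)$.*

*Proof.* We modify $K$ in at most $2B+L+2$ steps. Provided the earlier steps succeeded, each step changes the image under $\Lambda$ by at most $\epsilon'$, and it contributes at most $\delta'$ to the total failure probability. In particular, the image always has norm at most $2$. Write $D_{ab}=\|x_a-x_b\|$.

**Separating very distant points.** Let $\gamma=e^{-L}$ and draw standard Gaussian vectors $g_1,\dots,g_L$. Let $P_0$ be the Gram matrix of the unit vectors
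$$\bigotimes_{j=1}^L\tfrac1{\sqrt2}\big(1,\ e^{\mathrm i\gamma\langle g_j,x_a\rangle}\big).$$
Then
$$\mathbb E|1-(P_0)_{ab}|\le L\gamma D_{ab},\qquad\mathbb E|(P_0)_{ab}|^2=\Big(\frac{1+e^{-\gamma^2D_{ab}^2/2}}2\Big)^L.\tag{6}$$
Since $De^{-D^2/2}\le1$, the matrix $K-P_0\circ K$ is negligible. We replace $K$ by $P_0\circ K$.

**Peeling off factors.** Put $\sigma_j=(1-\rho^2)^{j/2}$. For $j=1,\dots,B$, draw an independent sampler $\Omega_j$. Define the unit vector
$$z_j(x)=N^{-1/2}\exp(\mathrm i\rho\sigma_{j-1}\Omega_jx),$$
with the exponential taken entrywise. Let $F_j$ be the Gram matrix of the $z_j(x_a)$, and let $P_j=P_{j-1}\circ F_j$.

The pair $(P_{j-1},\sigma_{j-1})$ is a state and is independent of $\Omega_j$. By (4), the sampler property allows us to replace $P_{j-1}\circ K[\sigma_{j-1}]$ by $P_j\circ K[\sigma_j]$.

**Dropping the last Gaussian.** We have $\sigma_B^2\le e^{-3L}$. The $(a,b)$ entry of $P_B-P_B\circ K[\sigma_B]$ has modulus at most
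$$\min\{|(P_0)_{ab}|,\ \sigma_B^2D_{ab}^2/2\}.$$
If $\gamma D_{ab}\le2$, the second quantity is at most $2e^{-L}$. Otherwise (6) bounds the expectation of the first by $0.57^{L/2}\le e^{-L/4}$. So the difference is negligible, and we pass to $P_B$.

**Compressing the tensor product.** The matrix $P_B$ is the Gram matrix of tensor products of $B+L$ explicit vectors. We merge these factors one at a time with the TensorSRHT of [AKK+20], whose analysis we include.

Let $u(x)$ be the part merged so far and $z(x)$ the next factor. Pad both to a power-of-two length $m_0=O(N+m)$. Let $H$ be the $\pm1$ Hadamard matrix of that order, and let $S,S'$ be random diagonal sign matrices. Replace $u\otimes z$ by
$$m^{-1/2}\big((HSu)_{i_r}\,(HS'z)_{i'_r}\big)_{r=1}^m,$$
where the indices are independent and uniform. This takes $O(m_0\log m_0)$ time.

Let $Q$ be the Gram matrix of the remaining factors. For an index pair $(i,i')$, define
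$$v_a=(HSu(x_a))_i\,(HS'z(x_a))_{i'},\qquad X_{ii'}=\Lambda(vv^*\circ Q)\succeq0.$$
Since $H^TH=m_0I$, the average of all the $X_{ii'}$ equals the image under $\Lambda$ before the merge. The image after the merge is the average of $m$ sampled ones.

For fixed $(i,i')$, the quantity $\mathrm{tr}\,X_{ii'}$ is the squared norm of a vector-valued polynomial of degree two in the signs. Its mean is at most $4s$, by (3). Hypercontractivity with $q=2L$ and Markov's inequality give
$$\Pr[\mathrm{tr}\,X_{ii'}>16eL^2s]\le e^{-L}.$$
Take a union bound over the $m_0^2$ pairs and apply matrix Bernstein. This shows that $m=O(L^3s/\epsilon'^2)$ suffices.

Finally, let $\psi(x)$ list the real and imaginary parts of the merged vector. This replaces the Gram matrix by its real part. Since $K$ and $\Gamma$ are real, the error does not increase. ∎

**Theorem 4 ('Slow' Embedding).** *The guarantee of Theorem 1 can be met with $\tilde O(s/\epsilon^2)$ coordinates and evaluation time $\tilde O\big((1+\mathrm{nnz}(x))\,s^2/(\epsilon^2\delta)\big)$.*

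*Proof.* Lemma 1 gives $\mathbb E\|T_\rho Y\|_F^2\le(4es)^2$. By Chebyshev's inequality, $\lceil(4es)^2/(\epsilon'^2\delta')\rceil$ independent Gaussian rows form a sampler. ∎

## 5. LIMITATIONS OF INDEPENDENT FREQUENCIES

A dense Gaussian sampler touches each nonzero of $x$ once per row. For input sparsity time, the rows must share their work, which makes them strongly dependent.

**Solution:** Keep the *columns* independent, and make each one a random cyclic shift of a single table. Within a column we will need only a covariance bound.

Circulant structure has been used to speed up quasi-Monte Carlo rules [DKLS15], and Gaussian quadrature has been used for kernel features [DDR17]. Our construction uses both.

### The table

Let $\mu$ be the Gauss–Hermite quadrature law with $L+1$ nodes. We use the following classical facts.

- The law $\mu$ is symmetric and matches the Gaussian moments through degree $2L+1$. So $\mathbb E_\mu h_q=0$ for $1\le q\le L$.
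- By the quadrature error formula, none of its even moments exceeds the Gaussian one. So $\mu$ is $1$-subgaussian.
- The zeros of $h_q$ lie in $[-2\sqrt q,2\sqrt q]$. So $|h_q|\le b^q$ on the nodes for $q\le L$, where $b=4\sqrt{L+1}$.

Build a table $g$ indexed by $\mathbb Z_M$. It holds $\lfloor M\mu(v)\rfloor$ copies of each node $v$, and its remaining $u\le\min(L,M)$ entries are blank. Arrange the entries in uniformly random order. If $u>0$, define a probability law on the nodes by
$$\mu'(v)=\frac{M\mu(v)-\lfloor M\mu(v)\rfloor}{u}.$$

A *block* is an $M\times d$ matrix $V$ generated as follows. For each coordinate $t$, independently draw a uniform shift $\pi_t\in\mathbb Z_M$ and, if there are blanks, a value $v_t\sim\mu'$. Set $V_{lt}=g(l+\pi_t)$, reading blanks as $v_t$.

For any fixed table, each row of $V$ has law exactly $\mu^{\otimes d}$. To compute $Vx$, form the sums of $x_t$ and of $v_tx_t$ over the coordinates with each given shift. Then take two cyclic correlations. This costs $O(\mathrm{nnz}(x)+M\log M)$.

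**Lemma 3.** *Let $M\le e^{L/10}$. Except with probability $\delta'/3$ over the table, the following holds with $\beta=CL$. For all $1\le q\le L$ and all $t$, the vector $z=(h_q(V_{lt}))_{l}$ satisfies*
$$\mathbb Ez=0,\qquad\|z\|_\infty\le\beta^q,\qquad\mathbb Ezz^T\preceq\beta^{2q}I .$$

*Proof.* Only the last claim needs proof. Let $f(l)=h_q(g(l))$, with $f=0$ on blanks. Let $\hat f$ be its unnormalized discrete Fourier transform. Since $\mathbb E_\mu h_q=0$, we have $|\hat f(0)|\le ub^q\le b^q\sqrt{LM}$.

Every other coefficient has mean zero over the random order, and a transposition changes it by at most $4b^q$. By Azuma's inequality, its modulus exceeds $8b^q\sqrt{LM}$ with probability at most $4e^{-L}$. Take a union bound over all $q$ and all frequencies.

Now $z$ is a uniform shift of $f$ plus a vector of squared norm at most $Lb^{2q}$. So for every unit vector $y$,
$$\mathbb E\langle y,z\rangle^2\le2\|\hat f\|_\infty^2/M+2Lb^{2q}\le130Lb^{2q}.\qquad∎$$

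### One block is bounded

**Lemma 4.** *Let $1\le j\le L$ and $s\le M\le e^{L/10}$. Let $A_{\mathbf t}$ be Hermitian matrices of order $n+1$, indexed by tuples $\mathbf t=(t_1<\dots<t_j)$ in $[d]$, that satisfy (5).*

*Let $(z_t^{(1)},\dots,z_t^{(j)})$ be tuples of centered random vectors in $\mathbb R^M$, independent across $t$. Assume that $\|z_t^{(i)}\|_\infty\le1$ and that each $z_t^{(i)}$ has covariance at most $I$. Put*
$$X=\sum_{\mathbf t}\xi_{\mathbf t}A_{\mathbf t},\qquad\xi_{\mathbf t}=\frac1M\sum_{l}\prod_{i=1}^jz^{(i)}_{t_i}(l).$$
*Then*
$$\|\mathbb EX^2\|\le s/M,\qquad\mathbb E\|X\|_F^2\le s^2/M,\qquad|||X|||\le(Cpj)^j .$$

*Proof.* Distinct tuples have distinct supports, so the $\xi_{\mathbf t}$ are orthogonal. If $C_i$ is the covariance of $z_{t_i}^{(i)}$, then
$$\mathbb E\xi_{\mathbf t}^2=M^{-2}\,\mathbf 1^T(C_1\circ\dots\circ C_j)\mathbf 1\le1/M,$$
because the spectral norm is submultiplicative under entrywise products. Together with (5), this proves the first two bounds.

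For the third bound we iterate (2), following the method of [HP93, BLNH25].

*Decoupling.* Color each coordinate uniformly with one of $j$ colors. Let $X'$ keep only the tuples in which $t_i$ has color $i$ for every $i$. Then $X$ is $j^j$ times the average of $X'$ over colorings. So it suffices to show $|||X'|||\le(Cp)^j$ for a fixed coloring. The $j$ positions now involve independent families of vectors.

*Removing one position.* Condition on all positions except position $i$. The matrix has the form
$$\sum_tX_t,\qquad X_t=\sum_lz^{(i)}_t(l)\,E_{t,l},$$
where the $X_t$ are independent and centered. The covariance bound gives
$$\sum_t\mathbb EX_tX_t^*\preceq\sum_{t,l}E_{t,l}E_{t,l}^*,\qquad\sum_t\mathbb EX_t^*X_t\preceq\sum_{t,l}E_{t,l}^*E_{t,l}.$$
So the first two terms of (2) are at most the norms of the block row and the block column formed by the $E_{t,l}$.

Apply (2) and integrate over the other positions. The third term is then at most $d^{1/p}\max_t|||X_t|||$. In this term we condition on $z_t^{(i)}$ and take the worst value.

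Thus, at the cost of a factor $Cp$, we may replace the scalar $z_t^{(i)}(l)$ by the worst of three deterministic objects:

1. the column vector $e_t\otimes e_l$, as a new tensor factor;
2. the row vector $(e_t\otimes e_l)^T$, as a new tensor factor;
3. the scalar $\mathbf 1[t=t^*]\,c_l$, for some $t^*$ and some $c\in[-1,1]^M$.

The result has the same form in the remaining positions, so we can repeat. All dimensions stay below $(n+1)(dM)^L\le e^p$.

*The final matrices.* Let $I,J,U$ be the sets of positions that received choices 1, 2 and 3. After reordering tensor factors, the final matrix is $F\otimes G$, where
$$F=\frac1M\sum_lc_l\,e_l^{\otimes I}(e_l^{\otimes J})^T,\qquad G=\sum_{\mathbf t:\ \mathbf t_U=\mathbf t_U^*}e_{\mathbf t_I}e_{\mathbf t_J}^T\otimes A_{\mathbf t}.$$
Here $|c_l|\le1$, and the sum runs over the retained tuples. Each of the three bounds in (5) handles one case.

| Case | Bound on $\lVert F\rVert$ | Bound on $\lVert G\rVert$ |
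|---|---|---|
| $I$ and $J$ are both empty | $1$ | $1$, since $G$ is a single block |
| Exactly one is empty | $M^{-1/2}$ | $\sqrt s$, since $G$ is a block row or column |
| Neither is empty | $M^{-1}$ | $s$, by the Frobenius norm |

Since $M\ge s$, the product is at most $1$ in every case. ∎

### Proof of Theorem 1

Fix a state and a table satisfying Lemma 3. By Lemma 2, it suffices to show that $R$ independent blocks form a sampler, for suitable $R$ and $M$.

**High degrees.** Fix a pair of distinct points. Put $y=\sigma(x_a-x_b)$ and $\zeta=\langle w,y\rangle/\|y\|$. The corresponding entry in (4), before $\Lambda$ is applied, is $P_{ab}f(\rho)$, where
$$f(z)=\exp\big(\mathrm iz\zeta\|y\|-(1-z^2)\|y\|^2/2\big).$$
By the Hermite generating function, the coefficient of $z^q$ is the degree-$q$ Hermite component of $e^{\mathrm i\langle w,y\rangle}$. On the circle $|z|=1/2$,
$$|f(z)|\le\exp\big(|\zeta|\|y\|/2-3\|y\|^2/8\big)\le e^{\zeta^2/6}.$$
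As $\rho\le1/4$, Cauchy's estimate bounds the total of the terms of degree above $L$ by $2^{-L}e^{\zeta^2/6}$.

For a row of a block, $\zeta$ is $1$-subgaussian, so $\mathbb Ee^{\zeta^2/6}\le\sqrt{3/2}$. The high-degree part, averaged over all rows, is therefore negligible.

**Low degrees.** The constant term is $\mathbb EY$. The remaining error from one block is the centered matrix
$$Z=4e\sum_{1\le|\alpha|\le L}L^{-4.5|\alpha|}A_\alpha\cdot\frac1M\sum_lh_\alpha(w_l).$$
Group the multi-indices by their sequence $(q_1,\dots,q_j)$ of nonzero entries. There are fewer than $2^q$ such sequences with sum $q$.

By Lemmas 1 and 3, we can apply Lemma 4 to each group, with $z_t^{(i)}(l)=\beta^{-q_i}h_{q_i}(V_{lt})$. We have $\beta^q(Cpj)^j\le(CL^4)^q$, and
$$4e\sum_{q\ge1}(2CL^{-1/2})^q\le1.$$
The three quantities $|||Z|||$, $\|\mathbb EZ^2\|^{1/2}$ and $(\mathbb E\|Z\|_F^2)^{1/2}$ are norms. Summing over the groups therefore gives
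$$|||Z|||\le1,\qquad\|\mathbb EZ^2\|\le s/M,\qquad\mathbb E\|Z\|_F^2\le s^2/M.\tag{7}$$

**The first map.** Take $M=\lceil s/\epsilon'\rceil$ and $R=\lceil C_1p^2/\epsilon'\rceil$, with $C_1$ a large constant. By (2) and (7), the average $\bar Z$ over the blocks satisfies
$$|||\bar Z|||\le Cp\Big(\sqrt{\frac{s}{MR}}+\frac1R\Big)\le\frac{\epsilon'}{2e}.$$
So $\|\bar Z\|\le\epsilon'/2$ except with probability $e^{-p}\le\delta'/3$. Adding the high-degree part and the failure probability of the table, we have a sampler. Multiplying by it takes time
$$O\big(R(\mathrm{nnz}(x)+M\log M)\big)=\tilde O(\mathrm{nnz}(x)/\epsilon+s/\epsilon^2).$$

**The second map.** Take $R=1$ and $M=\lceil12s^2/(\epsilon'^2\delta')\rceil$. Apply Chebyshev's inequality with the last bound in (7). ∎

## 6. FROM THE EMBEDDING TO LOW-RANK APPROXIMATION

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros. Put
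$$\tau_1=\sum_{i>k}\lambda_i,\qquad\tau_2=\|K-K_k\|_F,\qquad\lambda=(\tau_1+\eta)/k .$$
Then $s_\lambda\le2k$ and $\lambda_{2k+1}\le\lambda$. Each use of Theorem 1 below has $\kappa=\mathrm{poly}(n/\epsilon\eta)$. Constant factors are absorbed by rescaling $\epsilon$ and $\eta$.

### Proof of Theorem 2

This is a short form of the projection-cost argument of [CEM+15]. Let $E=\Psi\Psi^T-K$, and let $U$ project onto the top $\min(2k,n)$ eigenvectors of $K$.

Apply either map of Theorem 1 with $s=2k$, for both $\Gamma=(K+\lambda I)^{-1/2}$ and $\Gamma=(I-U)/\sqrt\lambda$. This gives (1) and
$$|\mathrm{tr}\,(I-U)E|\le2\epsilon k\lambda .$$

Given $P$, let $\Pi$ project onto the sum of the ranges of $P$ and $U$. Then
$$I-P=(I-U)+(\Pi-P)-(\Pi-U).$$
Here $\Pi-P\preceq I-P$ and $\Pi-U\preceq I-U$ are projections of rank at most $2k$ and $k$ respectively. Applying (1) to these two,
$$|\mathrm{tr}\,(I-P)E|\le\epsilon\big(\mathrm{tr}\,(I-P)K+\tau_1+5k\lambda\big)\le7\epsilon\big(\|\Phi-P\Phi\|_F^2+\eta\big).$$
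For the last claim, take the top $k$ left singular vectors of $\Psi$. ∎

### Proof of Theorem 3

As in [MW17a], passing from $\Phi$ to $K$ costs a factor of about $\sqrt n$ in the sketch size. We recover it in the same way, by shrinking both sides of the matrix. Here the linear dependence on $s$ in Theorem 1 is essential.

Put $q=k+\lceil k/\epsilon\rceil$ and $\lambda'=(\tau_1+\eta)/\sqrt{nq}$. Then $\lambda'\le\lambda$, and Cauchy–Schwarz gives $\lambda'\le(\tau_2+\eta)/\sqrt q$.

**Step 1: ridge leverage scores.** Let $\ell_a(t)=(K(K+tI)^{-1})_{aa}$. This decreases in $t$, while $t\ell_a(t)$ increases.

Theorem 2 at constant accuracy gives a number $\hat\lambda$ within a factor $2$ of $\lambda$. Take a fresh embedding with $s=O(k)$, constant accuracy and failure probability $1/(1000n)$. We claim that its ridge leverage scores $\tilde\ell_a$ at $\hat\lambda$ are within a factor $2$ of $\ell_a(\hat\lambda)$.

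To see this, consider
$$f(v)=\hat\lambda\|v\|^2+(e_a-v)^TK(e_a-v).$$
Its minimizer $v_a$ satisfies $\|e_a-v_a\|\le1$, and
$$f(v_a+y)=\hat\lambda\ell_a(\hat\lambda)+y^T(K+\hat\lambda I)y .$$
Also $\ell_a(\hat\lambda)\ge1/(n+\hat\lambda)$. So Theorem 1 applies to
$$\Gamma=\frac1{\sqrt2}\Big[(K+\hat\lambda I)^{-1/2},\ \frac{e_a-v_a}{(\hat\lambda\ell_a(\hat\lambda))^{1/2}}\Big].$$
It shows that replacing $K$ by $\Psi\Psi^T$ changes every $f(v)$ by at most $f(v)/2$. The same then holds for the minimum. A union bound over $a$ proves the claim. This step takes $\tilde O(\mathrm{nnz}(X)+nk^2)$ time.

**Step 2: sampling points.** Sample $N=O(\sqrt{nq}\,\epsilon^{-2}\log n)$ rows with probabilities $p_a\propto\tilde\ell_a$. Let $S\in\mathbb R^{N\times n}$ be the sampling matrix, with weights $(Np_a)^{-1/2}$. We have $\ell_a(\lambda')/p_a=O(k\lambda/\lambda')=O(\sqrt{nq})$. So matrix Bernstein gives
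$$\pm(\Phi^TS^TS\Phi-\Phi^T\Phi)\preceq\epsilon(\Phi^T\Phi+\lambda'I).\tag{8}$$

**Step 3: sketching features.** Let $K'=SKS^T$. Apply Theorem 1 with $s=N$ and $\Gamma=S^T(K'+\lambda'I)^{-1/2}$, embedding only the distinct sampled points. The matrix $\Psi'=S\Psi$ satisfies
$$\pm(\Psi'\Psi'^T-K')\preceq\epsilon(K'+\lambda'I).\tag{9}$$
This takes $\tilde O(\mathrm{nnz}(X)/\epsilon+N^2/\epsilon^2)$ time.

**Step 4: solving the small problem.** Let $\tilde\lambda_i=\sigma_i^2(\Psi')$. The per-vector guarantee for block Krylov iteration [MM15] gives, in $\tilde O(N^2\,\mathrm{poly}(k/\epsilon))$ time, an orthonormal $Z\in\mathbb R^{N\times k}$ with
$$\|Z^T\Psi'\|_F^2\ge\sum_{i\le k}\tilde\lambda_i-\epsilon\tilde\lambda_{k+1}/\sqrt q .$$
We output $W=S^TZ$.

By interlacing, the differences $\sigma_i^2((I-ZZ^T)\Psi')-\tilde\lambda_{k+i}$ are nonnegative. They sum to at most $\epsilon\tilde\lambda_{k+1}/\sqrt q$, so each one obeys this bound.

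**Analysis.** Let $\Pi$ project onto the range of $\Phi^TW$. The error matrix is $\Phi(I-\Pi)\Phi^T$. Call its eigenvalues $\nu_1\ge\nu_2\ge\cdots$.

Write $y\lesssim y'$ for $y\le(1+O(\epsilon))y'+O(\epsilon\lambda')$. Using (8), the identity $Z^TS\Phi(I-\Pi)=0$, and (9), in that order,
$$\nu_i\lesssim\sigma_i^2\big(S\Phi(I-\Pi)\big)\le\sigma_i^2\big((I-ZZ^T)S\Phi\big)\lesssim\sigma_i^2\big((I-ZZ^T)\Psi'\big).$$
Also $\tilde\lambda_i\lesssim\lambda_i$ and $\lambda_{k+1}\le\tau_2$. Hence
$$\nu_i\le(1+O(\epsilon))\lambda_{k+i}+O(\epsilon)(\tau_2+\eta)/\sqrt q .$$

As in [LW20], we use this bound only for $i\le q$. For $i>q$ we use $\nu_i\le\lambda_i$. Only $\lambda_{q+1},\dots,\lambda_{q+k}$ are counted twice, and their squares sum to at most $\frac{k}{q-k}\tau_2^2\le\epsilon\tau_2^2$. Therefore
$$\Big(\sum_i\nu_i^2\Big)^{1/2}\le(1+O(\epsilon))\tau_2+O(\epsilon\eta).\qquad∎$$

## 7. WHAT ABOUT OTHER KERNELS?

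**Theorem 5.** *Theorems 1–3 hold for every fixed kernel*
$$\int_0^\infty e^{-t\|x-y\|^2/2}\,d\nu(t),$$
*where $\nu$ is a probability measure with $\nu([1/u,u])\ge1-O(u^{-c})$ for some $c>0$.*

Gamma and inverse gamma laws qualify. They give the rational quadratic and Matérn kernels, including $e^{-\|x-y\|}$. The quadrature rule used below does not depend on the data, and we treat it as precomputed.

*Proof.* Let $\zeta=\epsilon/(4\kappa^3)$. Some $O(\log(1/\zeta))$ dyadic intervals carry all but $\zeta/2$ of the mass of $\nu$.

For any $D\ge0$, the function $e^{-tD}$ is bounded by $1$ on the half-plane $\mathrm{Re}\,t\ge0$. So on $[a,2a]$ its degree-$j$ Taylor polynomial about $3a/2$ has error at most $3^{-j}$.

Apply Gaussian quadrature for $\nu$ on each interval. This approximates the kernel matrix entrywise within $\zeta$ by $\sum_{j\le J}c_jK[\sigma_j]$, where $c_j\in[0,1]$ and $J=O(\log^2(1/\zeta))$. By (3), the error under $\Lambda$ is at most $\epsilon/4$.

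The summands are PSD, so $\sqrt{c_j/2}\,\Gamma$ meets the hypotheses of Theorem 1 for $K[\sigma_j]$. Embed each summand with accuracy $\epsilon/(4J)$ and failure probability $\delta/J$. Scale by $\sqrt{c_j}$ and concatenate.

The proofs in Section 6 use only Theorem 1 and the fact that $K$ is PSD with unit diagonal. ∎

## SUMMARY OF MAIN IDEAS

- Sampling one wide Gaussian factor, while the rest stays exact, applies a noise operator to the Fourier features. Hypercontractivity then bounds their variance in terms of the statistical dimension.
- Polylogarithmically many such steps exhaust the kernel, whatever the radius.
- After smoothing, independent columns with bounded covariance are enough. Shifts of one table provide them, at the cost of hashing and an FFT.
- A running time linear in the sketch size lets us shrink both sides of $\Phi$, and so approximate $K$ itself.

## OPEN QUESTIONS

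- Our analysis uses $O(L^{11})$ factors and gives $m=O(L^{25}s/\epsilon^2)$. How few logarithms are really needed?
- Can the additive term $\eta$ be removed from Theorems 2 and 3?
- Can the approximation in Theorem 3 be expressed through only $\mathrm{poly}(k/\epsilon)$ columns of $K$, in the same time?
- Does Theorem 1 hold for $e^{-\|x-y\|_1}$? Its frequency law is infinitely divisible but heavy-tailed, so our proof of Lemma 1 does not apply.
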